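# An Optimal Transport Approach to the Induced Regularizer and Lipschitz Constant of Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation of a parallel positively homogeneous network is governed by its induced regularizer, the least penalty at which a function can be represented. We compute this quantity for the multi-head softmax attention model of Tadipatri et al. (2025) and find that it is a Wasserstein-1 distance on the space of queries. The heads form a flow, the function records only the divergence of that flow, and regularized training converges to the cheapest flows. The same divergence gives the exact Lipschitz constant over all context lengths: it is the transport cost when all mass is routed through the origin. For finitely many heads we prove a sharp trade-off. At bounded penalty, an $R$-head layer that is not close to mean pooling has Lipschitz constant at least of order $(\log T)/R$ on $T$ tokens, and the order $1+(\log T)/R$ is attained.

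## 1 INTRODUCTION

A penalty on the weights of a network acts as a penalty on the function that the network computes. A closed form for this second penalty tells us which functions training prefers, and it is often the first step toward guarantees of stability and generalization. For softmax attention no such form appears to be known, even for one layer.

**Related work.** Tadipatri et al. (2025), building on Haeffele and Vidal (2017), bound the generalization error of parallel homogeneous networks through two functionals: the induced regularizer and the Lipschitz constant. Multi-head attention is one of their applications, but neither functional is computed for it. They conjecture that Lipschitz constants are uniformly bounded over stationary points.

The induced regularizer is the nuclear norm for matrix factorization and a Radon-domain norm for two-layer ReLU networks (Savarese et al., 2019; Ongie et al., 2020). The convex formulations of attention by Sahiner et al. (2022) replace the softmax by other maps. It is known that a softmax head is the gradient of a log-sum-exp function (Ramsauer et al., 2021), and that finitely many distinct heads are linearly independent (Tran et al., 2025). Optimal transport has been used to normalize attention and to describe the motion of tokens (Sander et al., 2022; Massucco et al., 2026). Here it acts on queries, in the flow formulation of Beckmann (1952).

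On the Lipschitz side, Kim et al. (2021) show that dot-product self-attention is not Lipschitz, and they prove an $O(\log T)$ bound for a distance-based variant. Castin et al. (2024) obtain sharp local estimates for one head. They treat several heads by adding single-head bounds and leave a finer analysis open. Asadi and Littman (2017) observe that log-sum-exp pooling is non-expansive while softmax averaging is not.

Our proofs also draw on probability. Mu et al. (2024) show that monotone additive statistics of real random variables are mixtures of normalized cumulant generating functions. Aubrun and Nechita (2009) and Fritz (2020) compare random walks through such functions.

**Paper contributions.** We ask what the two functionals of Tadipatri et al. are for their attention model. Informally, a scalar function in the closure of the model can be written as
$$f(X)=\int \log\Big(\frac1T\sum_{k=1}^T e^{x_k\cdot z}\Big)\,d\rho(z)$$
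for a unique distribution $\rho$ of total mass zero. When $\rho=\rho^+-\rho^-$ is a signed measure, we prove that
$$\text{induced regularizer}=W_1(\rho^+,\rho^-),\qquad \text{Lipschitz constant}=\int\|z\|\,d|\rho|(z).$$
Both identities account for all cancellation between heads. We then show that order $\log T$ heads are necessary and sufficient to keep the Lipschitz constant bounded on $T$ tokens, at fixed accuracy and penalty. As applications, we identify the limit of regularized training and show that the conjecture above fails for attention.

**Outline.** The model is defined in §2. We compute the induced regularizer in §3 and the Lipschitz constant in §4, and give applications in §5. All proofs are in the supplementary material.

**Notation.** An input is a list of tokens $X=(x_1,\dots,x_T)\in\mathbb R^{n\times T}$, with mean $\bar x$ and norm $\|X\|_\infty=\max_k\|x_k\|$. Unmarked vector norms are Euclidean, and $\hat z=z/\|z\|$. We write $\sigma$ for the softmax and $\tau(s)=1/(1+e^{-s})$ for the logistic function. The norm of a measure is its total variation, taken with the Frobenius norm for matrix-valued measures.

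## 2 PROBLEM FORMULATION

For a query $z\in\mathbb R^n$, define
$$K_X(z)=\log\Big(\frac1T\sum_k e^{x_k\cdot z}\Big),\qquad a_z(X)=X\sigma(X^\top z)=\nabla K_X(z).$$
A *layer* with $R$ heads, and its *cost*, are
$$f(X)=\sum_{j=1}^R V_j\,a_{z_j}(X),\qquad \Theta=\sum_{j=1}^R\|V_j\|_F,\qquad V_j\in\mathbb R^{m\times n}.$$
Heads with equal queries are merged. When $m=1$ we write $V_j=v_j^\top$. Unless stated otherwise, queries lie in the ball $B=\{\|z\|\le t\}$ with $t>0$. This is the model of Corollary 3 in Tadipatri et al. (2025), with the temperature $t$ absorbed into the query.

The induced regularizer $\Omega(f)$ is the infimum of the costs of layers equal to $f$ on $\mathbb R^{n\times T}$. We study its closure $\bar\Omega(f)$, the least limiting cost of a sequence of layers converging pointwise to $f$.

A *head measure* is a finite $\mathbb R^{m\times n}$-valued measure $\mathsf V$ on $B$. It computes $f_{\mathsf V}(X)=\int d\mathsf V(z)\,a_z(X)$, and a layer corresponds to $\sum_jV_j\delta_{z_j}$. Balls of measures are weak-* compact, and every measure is a weak-* limit of finitely supported measures of no larger norm. Since $a_z(X)$ is continuous in $z$,
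$$\bar\Omega(f)=\min\{\|\mathsf V\|: f_{\mathsf V}=f\}. \tag{1}$$
We call the minimizers in (1) *optimal*.

The *charge* of $\mathsf V$ is the distribution $\rho=-\operatorname{div}\mathsf V$, that is,
$$\rho(\psi)=\int\langle D\psi,d\mathsf V\rangle,\qquad \psi\in C^1(\mathbb R^n;\mathbb R^m).$$
Because $a_z=\nabla K_X$,
$$u\cdot f_{\mathsf V}(X)=\rho(uK_X)\quad\text{for all }u\in\mathbb R^m. \tag{2}$$

## 3 TRANSPORT FORMULA FOR THE INDUCED REGULARIZER

By (2), the charge determines the function. Our first result gives the converse and evaluates (1).

**Theorem 1 (Induced Regularizer).** *Fix $T\ge3$.*

1. *Two head measures compute the same function on $\mathbb R^{n\times T}$ if and only if they have the same charge. Hence every $f$ with $\bar\Omega(f)<\infty$ has a well-defined charge $\rho_f$.*
2. *For every such $f$,*
$$\bar\Omega(f)=\sup\Big\{\rho_f(\psi):\ \max_{z\in B}\|D\psi(z)\|_F\le1\Big\}.$$
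3. *Let $m=1$ and $f(X)=\int K_X\,d(\rho^+-\rho^-)$, where $\rho^\pm$ are nonnegative measures on $B$ of equal finite mass. Then*
$$\bar\Omega(f)=W_1(\rho^+,\rho^-).$$
4. *If $f$ is a layer, then its own head measure is the only optimal one, and $\bar\Omega(f)=\Omega(f)=\Theta$.*

**Remarks:** For $m=1$, a head is a small piece of flow located at its query and directed along its value vector. Heads placed tangentially along a curve telescope to a difference of two log-sum-exp functions. Along a closed curve they cancel exactly.

The polar of Tadipatri et al. also acquires a meaning. For a scalar residual $g$, it equals the Lipschitz constant on $B$ of $z\mapsto\mathbb E[gK_X(z)]$. Their optimality test, that the polar be at most one, therefore says that this function is an admissible Kantorovich potential.

The condition $T\ge3$ is necessary, since $K_X(z)-K_X(-z)=2\bar x\cdot z$ when $T=2$.

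## 4 LIPSCHITZ BOUNDS

In this section $m=1$. A *statistic* is a real function $F$ of inputs of all lengths that depends only on the empirical distribution of the tokens. Let $\operatorname{Lip}_T(F)$ be its Lipschitz constant on $(\mathbb R^{n\times T},\|\cdot\|_\infty)$, and let $\operatorname{Lip}(F)=\sup_T\operatorname{Lip}_T(F)$.

Let $X\oplus Y$ be the list of all sums $x_k+y_l$. We call $F$ *additive* if $F(X\oplus Y)=F(X)+F(Y)$. Since $K_{X\oplus Y}=K_X+K_Y$, formula (2) extends each $f$ with $\bar\Omega(f)<\infty$ to an additive statistic. The basic example is log-sum-exp pooling,
$$M_z(X)=K_X(z)/\|z\|,\qquad z\ne0,$$
which is 1-Lipschitz at every length.

**Theorem 2 (Exact Lipschitz Constant).**

1. *Let $\bar\Omega(f)<\infty$. Then $\operatorname{Lip}(f)<\infty$ if and only if*
$$f(X)=v_0\cdot\bar x+\int_{B\setminus\{0\}}M_z(X)\,d\nu(z) \tag{3}$$
*for a vector $v_0$ and a finite signed measure $\nu$. These are unique, and*
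$$\operatorname{Lip}(f)=\|v_0\|+\|\nu\|\ \ge\ \bar\Omega(f).$$
*In the setting of Theorem 1(3), $\operatorname{Lip}(f)=\int\|z\|\,d|\rho^+-\rho^-|$.*
2. *Let $F$ be any additive statistic with $\operatorname{Lip}(F)=L<\infty$, and allow queries in all of $\mathbb R^n$. Then $F$ is a pointwise limit of sums $\sum_lc_lM_{z_l}$ with $\sum_l|c_l|\le L$, and also of layers of cost at most $L$.*

**Remarks:** For $f=K_X(z)-K_X(z')$ with $z\ne z'$, the two theorems give
$$\bar\Omega(f)=\|z-z'\|,\qquad \operatorname{Lip}(f)=\|z\|+\|z'\|.$$
For ReLU networks the induced regularizer dominates the Lipschitz constant. For attention the inequality is reversed. Part 2 is a multivariate, signed counterpart of the theorem of Mu et al. (2024). It covers, for example, max pooling and the mean width of the convex hull of the tokens.

The next result determines how closely finitely many heads can follow these limits. Its queries are unrestricted.

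**Theorem 3 (Finitely Many Heads).**

1. *Alignment. For $T\ge3$, a layer has $\operatorname{Lip}_T(f)<\infty$ if and only if $v_j\in\mathbb Rz_j$ whenever $z_j\neq0$.*
2. *Lower bound. Let $f$ have at most $R$ heads and cost at most $\Theta$. Suppose that $|f(Y)|\ge\delta>0$ for some input $Y$ of length $T_0$ with $\bar y=0$ and $\|Y\|_\infty\le1$. Put $D=\Theta/\delta$. If $\log T\ge96D\log(eT_0)$ and $T\ge4R$, then*
$$\operatorname{Lip}_T(f)\ \ge\ \frac{\delta}{64\log(64D)}\cdot\frac{\log T}{R}. \tag{4}$$
*The bound also holds when inputs carry the Frobenius norm. If the tokens of $Y$ are collinear, it holds already for the map $x\mapsto f(x,0,\dots,0)$ on $\|x\|\le4D\log T$, and $T\ge4R$ is not needed.*
3. *Upper bound. Let $F$ be additive with $\operatorname{Lip}(F)=L<\infty$, and let $\mu$ be an input distribution with $\mathbb E\|X\|_\infty^2\le1$. For all integers $S\ge1$ and $Q\ge2$, some layer with at most $SQ$ heads and cost at most $L$ satisfies*
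$$\|f-F\|_{L^2(\mu)}\le2L\Big(\frac1{\sqrt S}+\frac1Q\Big),\qquad \operatorname{Lip}_T(f)\le L\Big(1+\frac{3\log(TQ)}Q\Big)\quad\text{for all }T.$$

**Remarks:** The hypothesis on $Y$ measures the departure from mean pooling, which vanishes on centered inputs. None of the constants depends on the dimension or on the size of the queries. The lower bound arises because a head switches to an outlying token over a relative range of order $1/\log T$. A gradual response therefore needs order $\log T$ heads that switch in turn.

## 5 APPLICATIONS

We apply the theorems to log-sum-exp pooling and to regularized training. Table 1 places the results next to earlier ones.

*Table 1: Comparison with the closest earlier results.*

| Quantity | This work | Earlier work |
|---|---|---|
| Induced regularizer | Exact transport cost | Attention without softmax (Sahiner et al., 2022) |
| Lipschitz constant of many heads | Exact over all lengths | Sum of single-head bounds, for self-attention (Castin et al., 2024) |
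| Dependence on $R$ and $T$ | Sharp order $1+(\log T)/R$ | $O(\log T)$, for distance-based attention (Kim et al., 2021) |

**Log-sum-exp pooling:** Here the two bounds of Theorem 3 match.

**Corollary 1 (Heads and Context Length).** *Let $\|z\|\ge1$ and $R\ge10$. Consider layers with at most $R$ heads and cost at most $2$ that satisfy $|f(X)-M_z(X)|\le1/5$ for all inputs with $\|X\|_\infty\le1$. For every $T$, with universal constants,*
$$\inf_f\operatorname{Lip}_T(f)\asymp1+\frac{\log T}{R}.$$

**Regularized training:** Fix $T\ge3$. Let $X_1,\dots,X_N$ be independent with i.i.d. nondegenerate Gaussian entries. Let $y_i=f^*(X_i)+\epsilon_i$, where $\bar\Omega(f^*)<\infty$ and the noise is i.i.d., centered, Gaussian and independent of the inputs. Let $\hat f$, with head measure $\hat{\mathsf V}$, minimize
$$\frac1{2N}\sum_{i=1}^N\|y_i-f(X_i)\|^2+\lambda\Theta$$
over layers of all widths with queries in $B$. A minimizer exists by compactness and Carathéodory's theorem.

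**Corollary 2 (Training Solves a Transport Problem).** *Let $N\to\infty$ with $\lambda\to0$ and $\lambda\sqrt N\to\infty$. The following hold in probability.*

1. *The cost of $\hat f$ tends to $\bar\Omega(f^*)$, and $\hat{\mathsf V}$ approaches the set of optimal measures of $f^*$ in the weak-\* topology.*
2. *If $f^*=M_z$ with $z\in B\setminus\{0\}$, then $\hat{\mathsf V}\to\int_0^1\hat z\,\delta_{sz}\,ds$ and the number of heads diverges.*
3. *If $f^*=v\cdot a_z$ with $z\in B$ and $v,z$ linearly independent, then $\operatorname{Lip}_T(\hat f)=\infty$ with probability tending to one.*

**Remarks:** In part 2, the learned heads spread their weight uniformly over the segment from $0$ to $z$. Part 3 shows that Assumption 6 of Tadipatri et al. (2025), and the conjecture in their Appendix E, can fail for attention even at global minimizers. In particular, the sum of value norms that they plot does not bound the global Lipschitz constant.

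## 6 CONCLUSIONS

The charge of an attention layer determines both its induced regularizer and its Lipschitz constant. The first is the cost of optimal transport, and the second is the cost of transport through the origin. Finite layers need order $\log T$ heads to be as stable as their limits.

The results concern one layer with a fixed query token, and the Lipschitz statements concern scalar outputs. The lower bound (4) is a statement about long contexts, with constants that we have not optimized. We do not know whether its dependence on the cost can be removed.

# Supplementary Materials

Throughout, $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We put $\chi_\varepsilon(z)=\chi(\|z\|/\varepsilon)$.

## A TRANSPORT FORMULA FOR THE INDUCED REGULARIZER

We prove the four parts of Theorem 1 in order.

**Part 1.** One direction is (2). For the other, by linearity and working row by row, let $m=1$ and suppose $f_{\mathsf V}=0$. For $X=(x,0,\dots,0)$ we have $K_X(z)=h(x\cdot z)$, where $h(s)=\log((e^s+T-1)/T)$. Differentiating (2) in $x$ at $x=0$ gives
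$$h^{(|\alpha|)}(0)\,\rho(z^\alpha)=0$$
for every multi-index $\alpha$.

We claim that $h^{(k)}(0)\ne0$ for all $k\ge1$. With $q=e^s/(T-1)$, induction gives $h^{(k)}=qA_k(q)/(1+q)^k$, where
$$A_1=A_2=1,\qquad A_{k+1}=(1+q)(A_k+qA_k')-kqA_k .$$
These are the Eulerian polynomials evaluated at $-q$. For $k\ge2$, the recursion shows that $A_k$ has integer coefficients, constant term $1$, degree $k-2$ and leading coefficient $(-1)^k$. Its only possible rational roots are therefore $\pm1$. Since $0<1/(T-1)<1$, the claim follows.

Thus $\rho$ vanishes on nonconstant monomials, and it vanishes on constants by definition. Polynomials approximate every $C^1$ function together with its gradient uniformly on $B$, so $\rho=0$.

**Part 2.** Let $s$ be the supremum. Every $\mathsf V$ that computes $f$ has charge $\rho_f$, so $s\le\|\mathsf V\|$. Conversely, $D\psi|_B\mapsto\rho_f(\psi)$ is a well-defined functional of norm $s$ on a subspace of $C(B;\mathbb R^{m\times n})$. By the Hahn–Banach and Riesz theorems, it is integration against a head measure of norm $s$. This measure has charge $\rho_f$, so it computes $f$.

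**Part 3.** We use the classical passage from couplings to flows (Santambrogio, 2015, Chapter 4). For a coupling $\pi$ of $\rho^-$ and $\rho^+$, set
$$\mathsf V=\iint_0^1(z'-z)\,\delta_{z+s(z'-z)}\,ds\,d\pi(z,z').$$
This measure is supported in $B$, has charge $\rho^+-\rho^-$, and has norm at most $\int\|z'-z\|\,d\pi$. Hence $\bar\Omega(f)\le W_1$. By Kantorovich–Rubinstein duality, $W_1$ is the supremum of $\int\psi\,d(\rho^+-\rho^-)$ over 1-Lipschitz $\psi:\mathbb R^n\to\mathbb R$. Mollifying $\psi$ and applying part 2 gives the reverse inequality.

**Part 4.** Fix $z_0\in B$ and a matrix $C$, and let $\psi_\varepsilon(z)=\chi_\varepsilon(z-z_0)\,C(z-z_0)$. As $\varepsilon\to0$, the Jacobians $D\psi_\varepsilon$ stay bounded and tend pointwise to $C\mathbf 1_{\{z_0\}}$. So $\rho(\psi_\varepsilon)\to\langle C,\mathsf V(\{z_0\})\rangle$, and the charge determines all atoms.

By part 1, any measure computing the layer is therefore $\sum_jV_j\delta_{z_j}+\mathsf V'$ with $\mathsf V'$ atomless. Its norm is $\Theta+\|\mathsf V'\|$. ∎

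## B EXACT LIPSCHITZ CONSTANT

We first discretize $M_z$, then compare the values of additive statistics, and finally identify enough test functions.

### B.1 Preliminary Lemmas

**Lemma 1 (Quadrature).** *For $z\ne0$ and $Q\ge2$, the layer $M_z^Q=\frac1Q\sum_{j=1}^Q\hat z\cdot a_{jz/Q}$ has cost $1$ and satisfies*
$$|M_z^Q(X)-M_z(X)|\le\frac{2\|X\|_\infty}Q,\qquad \operatorname{Lip}_T(M_z^Q)\le1+\frac{3\log(TQ)}Q .$$

*Proof.* We have $M_z=\int_0^1\hat z\cdot a_{sz}\,ds$. The integrand is nondecreasing in $s$ and bounded by $\|X\|_\infty$ in absolute value. This gives the first estimate.

Let $u=X^\top z$ and $p(s)=\sigma(su)$. Let $\bar u(s)$ and $\operatorname{var}(s)$ be the mean and variance of the entries of $u$ under $p(s)$. Then
$$p_k'=p_k(u_k-\bar u),\qquad p_k''=p_k\big((u_k-\bar u)^2-\operatorname{var}\big).$$
Hence $\|p'\|_1\le\sqrt{\operatorname{var}}$ and $\|p''\|_1\le2\operatorname{var}$. Integration by parts gives
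$$\int_0^1s\operatorname{var}(s)\,ds=\sum_kp_k(1)\log(Tp_k(1))\le\log T .$$
Direct differentiation gives
$$\nabla_{x_k}(\hat z\cdot a_{sz})=q_k(s)\,\hat z,\qquad q:=p+sp'=(sp)'. \tag{5}$$
So it suffices to bound $\|\frac1Q\sum_jq(j/Q)\|_1$.

The integral $\int_0^1q=p(1)$ has $\ell_1$ norm one, and $q'=2p'+sp''$. The error of the Riemann sum is at most
$$\int_0^1\min(s,1/Q)\,\|q'\|_1\,ds\le\frac2Q\sqrt{(\tfrac12+\log Q)\log T}+\frac2Q\log T\le\frac{3\log(TQ)}Q .$$
For the first term we used Cauchy–Schwarz and $\int_0^1\min(s,1/Q)^2s^{-1}ds=(\tfrac12+\log Q)/Q^2$. ∎

The matching in the next proof can also be obtained from Theorem 5.6 of Fritz (2020), applied to the Lorentz cone. We give a direct argument.

**Lemma 2 (Comparison).** *Let $F$ be additive with $\operatorname{Lip}(F)=L<\infty$. For any finitely many inputs $X_i$ and reals $c_i$,*
$$\Big|\sum_ic_iF(X_i)\Big|\le L\sup_{z\ne0}\Big|\sum_ic_iM_z(X_i)\Big| . \tag{6}$$

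*Proof.* By homogeneity and continuity, assume that the $c_i$ are integers. Collect the positive terms and the negative terms with $\oplus$, an empty sum being the single token $0$. It then suffices to prove
$$|F(X)-F(Y)|\le Ld,\qquad d:=\sup_{z\ne0}|K_X(z)-K_Y(z)|/\|z\| .$$
Repeating tokens, assume that $X$ and $Y$ have the same length $T$. Fix $\eta>0$.

**Large deviations.** Let $P_k^X$ be the law of the average of $k$ independent uniformly chosen tokens of $X$. Let $I_X$ be the Legendre transform of $K_X$. Then $I_X(x)=\min\{\mathrm{KL}(p):Xp=x\}$, where $\mathrm{KL}$ is relative entropy with respect to the uniform vector. So $I_X$ is closed and convex, is finite exactly on the convex hull of $X$, and vanishes only at $\bar x$. Define $P_k^Y$ and $I_Y$ in the same way.

The $k$ draws have at most $(k+1)^T$ possible frequency vectors $p$. Each has probability between $(k+1)^{-T}e^{-k\mathrm{KL}(p)}$ and $e^{-k\mathrm{KL}(p)}$ (Dembo and Zeitouni, 1998, §2.1). Every probability vector is within $T/k$ of a frequency vector in $\ell_1$, and $\mathrm{KL}$ is uniformly continuous. Therefore
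$$P_k^X(A)\le e^{-k\min_AI_X+o(k)},\qquad P_k^Y(\mathbb B(y,\eta))\ge e^{-kI_Y(y)-o(k)}, \tag{7}$$
uniformly over finite sets $A$ and points $y$. Here $\mathbb B$ denotes a closed ball.

The closed convex function $x\mapsto\min_{\|y-x\|\le d}I_Y(y)$ has conjugate $K_Y+d\|\cdot\|\ge K_X$, so it is at most $I_X$. Thus every $x$ has a point $y$ within distance $d$ with $I_Y(y)\le I_X(x)$. In particular, $\|\bar x-\bar y\|\le d$.

**Hall's condition.** Let $A^+$ be the closed $(d+2\eta)$-neighborhood of $A$. We claim that for all large $k$,
$$P_k^X(A)\le P_k^Y(A^+)\quad\text{for every }A\subseteq\operatorname{supp}P_k^X. \tag{8}$$
Choose $c>0$ with $I_X\ge c$ outside $\mathbb B(\bar x,\eta)$, and $s\in(0,1)$ with $s\operatorname{diam}(Y)\le\eta$.

Suppose first that $A$ is nonempty and misses $\mathbb B(\bar x,\eta)$. Let $x$ minimize $I_X$ on $A$, choose $y$ as above, and put $y'=(1-s)y+s\bar y$. By convexity,
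$$I_Y(y')\le(1-s)I_X(x)\le I_X(x)-sc .$$
Since $\mathbb B(y',\eta)\subseteq A^+$, the bounds (7) give (8) for $k$ beyond a threshold that does not depend on $A$. The same holds with $X$ and $Y$ exchanged.

Suppose next that $A$ meets $\mathbb B(\bar x,\eta)$. Then $A^+\supseteq\mathbb B(\bar y,\eta)$. So $C=\operatorname{supp}P_k^Y\setminus A^+$ misses that ball, and $C^+$ misses $A$. The first case gives
$$1-P_k^Y(A^+)=P_k^Y(C)\le P_k^X(C^+)\le1-P_k^X(A),$$
which proves (8).

**Conclusion.** By (8) and Hall's marriage theorem, the $T^k$ tokens of $X^{\oplus k}$ can be matched to those of $Y^{\oplus k}$ at distances at most $k(d+2\eta)$. Since $F$ is additive and ignores token order,
$$k|F(X)-F(Y)|\le Lk(d+2\eta).$$
Divide by $k$ and let $\eta\to0$. ∎

Put $[\psi]=\sup_{z\neq0}|\psi(z)|/\|z\|$. On the $C^1$ functions with $[\psi]<\infty$, use the norm $[\psi]+\max_B\|\nabla\psi\|$. Let $E$ be the closed span of the functions $K_X$, over inputs of all lengths.

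**Lemma 3 (Density).** *$E$ contains every $\psi\in C_c^\infty(\mathbb R^n)$ with $\psi(0)=0$.*

*Proof.* Fix $\xi\in\mathbb R^n$. For bounded continuous $h$, the function $\psi_h(z)=\int_0^{\xi\cdot z}h$ has norm at most $2\|\xi\|\sup|h|$. Hence $H=\{h:\psi_h\in E\}$ is a uniformly closed linear space.

An input with $i$ tokens equal to $\xi$ and $j$ tokens equal to $0$ has $K_X=\psi_h$ with $h=\tau(\cdot+\log(i/j))$. So $H$ contains all translates of $\tau$, and hence all translates of $\tau'$. The Fourier transform of $\tau'$ is $\pi\omega/\sinh(\pi\omega)$, which never vanishes. No nonzero finite measure can therefore annihilate these translates, and Hahn–Banach gives $C_0(\mathbb R)\subseteq H$.

Let $e_\xi(z)=e^{\mathrm i\xi\cdot z}-1$. It follows that the real and imaginary parts of $e_\xi(z)\chi(\xi\cdot z/\beta)$ lie in $E$. For large $\beta$, this function differs from $e_\xi$ by at most $2\|\xi\|/\beta$ in norm. So the real and imaginary parts of $e_\xi$ lie in $E$.

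Finally, Fourier inversion and $\psi(0)=0$ give $\psi=\int\hat\psi(\xi)e_\xi\,d\xi$ with $\hat\psi$ rapidly decreasing. The map $\xi\mapsto e_\xi$ is continuous in norm, and $e_\xi$ has norm at most $2\|\xi\|$. Riemann sums therefore approximate $\psi$ in norm. ∎

### B.2 Proof of Theorem 2

**Part 1.** Suppose that (3) holds. Then $\operatorname{Lip}(f)\le\|v_0\|+\|\nu\|$. The head measure
$$v_0\delta_0+\iint_0^1\hat z\,\delta_{sz}\,ds\,d\nu(z)$$
computes $f$ and has norm at most $\|v_0\|+\|\nu\|$. On functions with $\psi(0)=0$, its charge is
$$\rho_f(\psi)=v_0\cdot\nabla\psi(0)+\int\frac{\psi(z)}{\|z\|}\,d\nu(z). \tag{9}$$
So $f$ determines $v_0$ and $\nu$, by Theorem 1(1).

Conversely, let $f=f_{\mathsf V}$ and $L=\operatorname{Lip}(f)<\infty$. Lemma 2 gives $|\rho_f(\psi)|\le L[\psi]$ on the span of the $K_X$. By continuity and Lemma 3, this holds for all $\psi\in C_c^\infty$ with $\psi(0)=0$.

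Take $\psi=\|z\|\varphi$ with $\varphi\in C_c^\infty(\mathbb R^n\setminus\{0\})$. The Riesz theorem gives a finite signed measure $\nu$, necessarily carried by $B\setminus\{0\}$, with $\rho_f(\|z\|\varphi)=\int\varphi\,d\nu$.

For general $\psi\in C_c^\infty$ with $\psi(0)=0$, write $\psi=\chi_\varepsilon\psi+(1-\chi_\varepsilon)\psi$. The gradients of $\chi_\varepsilon\psi$ stay bounded and tend pointwise to $\nabla\psi(0)\mathbf 1_{\{0\}}$. Dominated convergence gives (9) with $v_0=\mathsf V(\{0\})$. Choosing $\psi$ equal to $K_X$ near $B$ proves (3).

Finally, take $\psi=\|z\|\varphi+\chi_\varepsilon(z)\,u\cdot z$ with $|\varphi|\le1$ and $\|u\|=1$. For small $\varepsilon$ the two terms have disjoint supports, so $[\psi]\le1$. Letting $\varepsilon\to0$ in (9) gives $v_0\cdot u+\int\varphi\,d\nu\le L$. Hence $\|v_0\|+\|\nu\|\le L$.

The last assertion of part 1 is the case $v_0=0$ and $\nu=\|z\|(\rho^+-\rho^-)$.

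**Part 2.** Enumerate the inputs with rational entries as $X_1,X_2,\dots$. By (6) and separation in $\mathbb R^k$, the vector $(F(X_i))_{i\le k}$ lies in the closed convex hull of the vectors $\pm L(M_z(X_i))_{i\le k}$. So some $F_k=\sum_lc_lM_{z_l}$ with $\sum_l|c_l|\le L$ is within $1/k$ of $F$ on $X_1,\dots,X_k$.

All these functions are $L$-Lipschitz, so $F_k\to F$ pointwise. Replacing each $M_{z_l}$ in $F_k$ by $M_{z_l}^k$ gives the required layers, by Lemma 1. ∎

## C FINITELY MANY HEADS

### C.1 One Outlying Token

For a positive probability vector $p$ with $T$ entries,
$$\operatorname{Var}_p(\log p)\le\sum_kp_k\log^2(e/p_k)\le\log^2(eT). \tag{10}$$
The second step is Jensen's inequality for $\log^2(ex)$, which is concave on $[1,\infty)$.

**Lemma 4 (Outlier).** *Let $g(r)=\sum_{j=1}^Rc_j\tau(s_jr-\ell)$ with real $c_j,s_j$, and let $0<w\le\ell/2$ and $s_0\ge0$. Suppose that $rg(r)$ is $\gamma$-Lipschitz on $[0,\ell/s_0)$, where $\ell/0=\infty$. Let $b:\mathbb R\to[-1,1]$ vanish on $(-\infty,s_0]$ and be locally Lipschitz on $(0,\infty)$, with $|sb'(s)|\le\kappa$ almost everywhere. Then*
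$$\Big|\sum_jc_jb(s_j)\Big|\le\frac{8\gamma Rw}{\ell}+\Big(\frac{3\kappa}\ell+4e^{-w}\Big)\sum_j|c_j| .$$

*Proof.* On $(0,\ell/s_0)$ we have $|g|\le\gamma$, and hence $|rg'|=|(rg)'-g|\le2\gamma$. Let $U$ be the union of the intervals $\{r:|s_jr-\ell|\le w\}$ over those $j$ with $s_j>0$. On each interval, $\int dr/r\le4w/\ell$. Since $b(\ell/r)=0$ for $r\ge\ell/s_0$,
$$\Big|\int_Ub(\ell/r)\,g'(r)\,dr\Big|\le\frac{8\gamma Rw}\ell .$$
This integral equals $\sum_jc_jI_j$, where $I_j=\int_Ub(\ell/r)\,s_j\tau'(s_jr-\ell)\,dr$. It remains to show that $|I_j-b(s_j)|\le3\kappa/\ell+4e^{-w}$.

If $s_j\le0$, then $b(s_j)=0$ and $|I_j|\le\tau(-\ell)\le e^{-w}$.

If $s_j>0$, substitute $\xi=s_jr-\ell$. For $|\xi|\le w$ we have $r\in U$ and
$$|b(\ell/r)-b(s_j)|\le\kappa|\log(1+\xi/\ell)|\le2\kappa|\xi|/\ell .$$
The probability density $\tau'$ has first absolute moment $2\log2<3/2$, so this range contributes at most $3\kappa/\ell$. The range $|\xi|>w$ has mass at most $2e^{-w}$ and contributes at most twice that. ∎

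### C.2 Proof of Theorem 3

**Part 1.** A head with zero query is linear. By (5) and (10), $\operatorname{Lip}_T(\hat z\cdot a_z)\le1+\log(eT)$. This proves sufficiency.

For necessity, let $n\ge2$ and $\ell=\log(T-1)>0$. The function
$$f(x,0,\dots,0)=\sum_j(v_j\cdot x)\,\tau(z_j\cdot x-\ell)$$
has bounded gradient, so $\sum_j(v_j\cdot x)\,\tau'(z_j\cdot x-\ell)\,z_j$ is bounded.

Fix a unit vector $\omega$. Choose $y\perp\omega$ that is not orthogonal to any query outside $\mathbb R\omega$; such $y$ are dense in $\omega^\perp$. Put $x=r\omega+\beta y$, divide by $\beta$, and let $\beta\to\infty$. Only the queries $z_j=s_j\omega$ with $s_j\ne0$ remain, and
$$\sum_j(v_j\cdot y)\,s_j\,\tau'(s_jr-\ell)=0\quad\text{for all }r .$$

As $|r|\to\infty$, we have $\tau'(sr-\ell)\sim e^{-|sr|+\ell\operatorname{sgn}(sr)}$. Suppose that some coefficient is nonzero, and let $s$ be the least $|s_j|$ with a nonzero coefficient. Letting $r\to\pm\infty$, the coefficients $b_\pm$ attached to $\pm s$ satisfy
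$$b_+e^{\ell}+b_-e^{-\ell}=0=b_+e^{-\ell}+b_-e^{\ell}.$$
Since $\ell\neq0$, both vanish, which is a contradiction. Thus $v_j\cdot y=0$ for a dense set of $y\perp\omega$, and $v_j\in\mathbb R\omega$.

**Part 2.** Note that $D\ge1$, since $|f(Y)|\le\Theta$. Put $\kappa=\log(eT_0)$ and $w=\log(64D)$. For any $\ell\ge\frac12\log T\ge48D\kappa$, we have
$$w\le\ell/2,\qquad 3\kappa/\ell+4e^{-w}\le1/(8D). \tag{11}$$

For a unit vector $\omega$, let $b_\omega(s)=\omega\cdot a_{s\omega}(Y)$. Then $|b_\omega|\le1$, $b_\omega(0)=0$ and $0\le b_\omega'\le1$. With $p=\sigma(sY^\top\omega)$, inequality (10) gives
$$|sb_\omega'(s)|=|\operatorname{Cov}_p(\omega\cdot y_k,\log p_k)|\le\kappa .$$

*General $Y$.* Let $\gamma\le\operatorname{Lip}_T(f)$ be the Lipschitz constant for the Frobenius norm. We may assume that it is finite. By part 1, each head with a nonzero query has $z_j=s_j\hat z_j$ and $v_j=c_j\hat z_j$, where $s_j>0$.

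Let $R'\le R$ be the number of distinct directions $\hat z_j$. Put $J=T-R'-1\ge T/2$ and $\ell=\log J\ge\frac12\log T$. Fix one of the directions, $\omega$, and let $X_\beta(r)$ consist of the following $T$ tokens:

- $J$ copies of $\beta\omega$;
- the two tokens $(\beta+r)\omega$ and $-r\omega$;
- one token $\beta\omega'$ for each other direction $\omega'$.

The mean does not depend on $r$, so a head with zero query is constant in $r$. As $\beta\to\infty$, a head with direction $\omega'\ne\omega$ has $a_{z_j}=\beta\omega'+o(1)$, because all other tokens get exponentially small weight. A head with direction $\omega$ has
$$\omega\cdot a_{z_j}=\beta+r\,\tau(s_jr-\ell)+o(1).$$
Taking limits in $f(X_\beta(r))-f(X_\beta(r'))$ shows that $r\sum_{\hat z_j=\omega}c_j\tau(s_jr-\ell)$ is $\sqrt2\gamma$-Lipschitz.

Apply Lemma 4 to the heads with direction $\omega$, with $s_0=0$ and $b=\max(b_\omega,0)$. Since $\bar y=0$, summing over directions and using (11) gives
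$$\delta\le|f(Y)|\le8\sqrt2\,\gamma Rw/\ell+\delta/8 .$$
Hence $\gamma\ge\delta\ell/(32Rw)$, which implies (4).

*Collinear $Y$.* Let the tokens lie in $\mathbb R\omega$ with $\|\omega\|=1$. Put $c_j=v_j\cdot\omega$, $s_j=z_j\cdot\omega$, $\ell=\log(T-1)$ and $s_0=1/(4D)$. Then
$$f(Y)=\sum_jc_jb_\omega(s_j),\qquad f(r\omega,0,\dots,0)=r\sum_jc_j\tau(s_jr-\ell).$$
Let $\gamma$ be the Lipschitz constant of the last function on $|r|\le4D\log T$.

The function $b_\omega$ is within $s_0$ of $(b_\omega-s_0)_+-(-b_\omega-s_0)_+$. The first term vanishes for $s\le s_0$, so Lemma 4 applies to it. The lemma applies to the second term after replacing $\omega$ by $-\omega$. By (11),
$$\delta\le s_0\Theta+16\gamma Rw/\ell+\delta/4 .$$
Since $s_0\Theta=\delta/4$, we again get $\gamma\ge\delta\ell/(32Rw)$.

**Part 3.** The sums $F_k$ from the proof of Theorem 2(2) are bounded by $L\|X\|_\infty$, so they converge to $F$ in $L^2(\mu)$. Choose one, $\sum_lc_lM_{z_l}$, within $L/\sqrt S$ of $F$, and let $A=\sum_l|c_l|\le L$. If $A=0$, take $f=0$.

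Otherwise we use Maurey's sampling argument. Draw $S$ independent indices with probabilities $|c_l|/A$, and average the functions $A\operatorname{sgn}(c_l)M_{z_l}$. The expected squared $L^2(\mu)$ distance to the chosen sum is at most $L^2/S$. So some outcome is within $2L/\sqrt S$ of $F$. Replace each $M_{z_l}$ in this outcome by $M_{z_l}^Q$ and apply Lemma 1. ∎

## D APPLICATIONS

### D.1 Proof of Corollary 1

By Lemma 1, the layer $M_z^R$ is admissible and satisfies $\operatorname{Lip}_T(M_z^R)\le2+3(\log T)/R$.

Conversely, an admissible $f$ has $f(0,\dots,0)=0$ and $f(\hat z,\dots,\hat z)\ge4/5$. So $\operatorname{Lip}_T(f)\ge4/5$. For $Y=(\hat z,-\hat z)$,
$$M_z(Y)=\frac{\log\cosh\|z\|}{\|z\|}\ge\log\cosh1>\frac25 .$$
The collinear case of Theorem 3(2) therefore applies with $\delta=1/5$ and $D=10$. It gives $\operatorname{Lip}_T(f)\gtrsim(\log T)/R$ once $T$ exceeds a universal constant. For smaller $T$, the bound $4/5$ suffices. ∎

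### D.2 Proof of Corollary 2

**Part 1.** We follow the usual compactness argument for total variation regularization (Bredies and Pikkarainen, 2013). Let $\mu$ and $\mu_N$ be the population and empirical input distributions, and let $\mathsf V^*$ be optimal for $f^*$. Since $\mathsf V^*$ is a limit of layers of no larger cost, its objective value is at least that of $\hat f$. Thus
$$\tfrac12\|\hat f-f^*\|_{L^2(\mu_N)}^2+\lambda\|\hat{\mathsf V}\|\le\lambda\|\mathsf V^*\|+\eta_N\big(\|\hat{\mathsf V}\|+\|\mathsf V^*\|\big),$$
where $\eta_N=\max_{z\in B}\|\frac1N\sum_i\epsilon_ia_z(X_i)^\top\|_F$.

The $z$-derivatives of $a_z(X)$ of order $k$ are bounded by $C_k\|X\|_\infty^{k+1}$. The summands are therefore i.i.d., centered and square integrable in the Sobolev space $H^n(B)$, which embeds in $C(B)$. Hence $\eta_N=O_P(N^{-1/2})=o_P(\lambda)$. It follows that
$$\|\hat{\mathsf V}\|\le\bar\Omega(f^*)+o_P(1),\qquad \|\hat f-f^*\|_{L^2(\mu_N)}=o_P(1).$$

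The same Sobolev argument shows that the sample mean of $a_za_{z'}^\top$ converges to its expectation uniformly on $B\times B$. Integrating twice against $\hat{\mathsf V}-\mathsf V^*$ gives $\|\hat f-f^*\|_{L^2(\mu)}=o_P(1)$.

Every subsequence has a further subsequence along which these limits hold almost surely. Along it, any weak-* limit point of $\hat{\mathsf V}$ has norm at most $\bar\Omega(f^*)$. By Fatou's lemma it computes $f^*$ almost everywhere, and hence everywhere by continuity. So it is optimal. Lower semicontinuity of the norm then gives convergence of the cost.

**Part 2.** By Theorem 1, $M_z$ has charge $(\delta_z-\delta_0)/\|z\|$ and $\bar\Omega(M_z)=1$. Testing the charge on $z'\mapsto\hat z\cdot z'$ shows that an optimal measure has $\int\hat z\cdot d\mathsf V=1=\|\mathsf V\|$. Thus $\mathsf V=\hat z\,\mathsf m$ for a nonnegative measure $\mathsf m$.

The charge fixes $\int\partial_{\hat z}\psi\,d\mathsf m$ for all smooth $\psi$, and every smooth function has the form $\partial_{\hat z}\psi$. So $\mathsf m$ is the uniform probability measure on the segment $[0,z]$. Measures with at most $R$ support points and norm at most $2$ form a weak-* closed set that does not contain this limit. Hence the number of heads diverges.

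**Part 3.** By Theorem 1(4) and part 1, $\hat{\mathsf V}\to v\delta_z$. So the matrix $\sum_jz_jv_j^\top$ of the learned layer converges to $zv^\top$, which is not symmetric. By Theorem 3(1), this matrix is symmetric for every layer with finite $\operatorname{Lip}_T$. ∎
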